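# A proximal Newton-type method for infinitely smooth losses: superlinear convergence in value without growth conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex problems in *composite form*,

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x),$$

where $g$ is convex and its gradient has a known Lipschitz constant, $h$ is closed, proper and convex, and the minimum is attained. Existing superlinear rates for proximal Newton-type methods rest on strong convexity or an error bound. We show that no such condition is needed when $g$ is infinitely differentiable.

We start from the method of Lee, Sun, and Saunders with uniformly positive definite Hessian approximations. We spend one more gradient evaluation per iteration on finding a secant pair, and we try the resulting BFGS step at logarithmically many iterations. From any starting point in $\operatorname{dom}f$, the new method satisfies $(f(x_k)-f^\star)^{1/k}\to0$. Under the classical assumptions it keeps the classical Q-superlinear and Q-quadratic rates.

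No deterministic method with boundedly many local evaluations per iteration has the new guarantee for all $C^p$ losses with $p$ finite. Nor can such a method guarantee superlinear convergence of the iterates for all $C^\infty$ losses. Our rates are asymptotic and count evaluations of $g$ in exact arithmetic.

## 1 Introduction

Regularized estimation and constrained fitting lead to problems of the form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x), \tag{1}$$

with a smooth convex loss $g$ and a convex penalty or constraint $h$. Lee, Sun, and Saunders [8, 9] analyze methods that minimize $h$ plus a quadratic model of $g$ at each step. When $g$ is strongly convex near the solution, they obtain quadratic convergence with exact, Lipschitz continuous Hessians, and superlinear convergence under the Dennis-Moré criterion [3]. Later work weakens strong convexity to growth conditions of the type

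$$f(x)-f^\star\ge c\,\operatorname{dist}(x,X^\star)^q \tag{2}$$

near the solution set $X^\star$, where $c>0$. A smooth convex function need not satisfy (2) for any $q$. One example is $x_1^2+\exp(-1/x_2^2)$ near the origin.

We remove the growth condition. Our main result, Theorem 3.5, gives a proximal Newton-type method whose objective values converge *R-superlinearly*,

$$\big(f(x_k)-f^\star\big)^{1/k}\to0,$$

whenever (1) has a solution and $g$ is a $C^\infty$ convex function with Lipschitz gradient. The penalty $h$ may be any closed proper convex function, the solution set may be unbounded, and the Hessian of $g$ may vanish on it. The user's Hessian approximations need only be uniformly positive definite. Theorem 3.6 shows that the method keeps the rates of [8] under the assumptions made there.

Compared with [8], the new rate needs a different acceptance test at a few iterations and more smoothness, and it concerns values rather than iterates. Section 4 shows that each of these three changes is unavoidable.

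We measure cost by evaluations of $g$, which is the regime that motivates [8]. The new rate comes from a localization procedure that selects secant pairs. This procedure computes centroids of polytopes and polynomial interpolants of high degree, and its constants are doubly exponential in $n$. We make no claim that it is practical.

### 1.1 First-order methods

The proximal gradient method and its accelerated variants converge sublinearly on general problems of the form (1) [1, 2]. In fixed dimension, the center-of-gravity method of Levin [10] and Newman [16] converges linearly in value with no growth condition. Huang, Khachiyan, and Sikorski [6] obtain a linear rate for the residual of a nonexpansive map with the ellipsoid method. Nemirovski and Yudin [15] show that linear convergence is optimal for general convex functions.

Our localization procedure is a cutting-plane method. It sets aside directions in which the localization set is thin and takes centroids of the projection on the other directions. This device appears in the projected volume algorithm of Lobel, Paes Leme, and Vladu [13]. What we add is interpolation of $\nabla g$ along the thin directions, with a different thickness and degree for each. For $C^\infty$ losses this lowers the number of gradients needed for accuracy $\epsilon$ from $O(\log(1/\epsilon))$ to $o(\log(1/\epsilon))$.

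### 1.2 Newton-type methods

Superlinear rates beyond those of [8] fall into three groups. The first keeps strong convexity and makes the rate global and explicit, as Wang, Fadili, and Ochs [19] do for regularized proximal SR1 methods.

The second replaces strong convexity by an error bound. Li et al. [12] treat smooth problems, and Yue, Zhou, and So [20] treat composite problems under the Luo-Tseng error bound. Mordukhovich et al. [14] allow Hölder metric subregularity corresponding to $q<3$ in (2). Lee and Wright [7] work under a Hölderian error bound and also weaken the continuity required of the Hessian.

The third uses higher derivatives. Doikov and Nesterov [4] prove that tensor methods of order $p$ converge superlinearly on uniformly convex composite problems of degree less than $p+1$. Deflation restores quadratic convergence at isolated singular roots of polynomial systems [11].

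Where their hypotheses hold, these results need less smoothness than Theorem 3.5 or give faster rates. Each of them, however, relies on an error bound with a finite exponent. To our knowledge, no superlinear guarantee without such a bound was known, even for $h=0$.

## 2 Proximal Newton-type methods

Throughout, $g:\mathbb R^n\to\mathbb R$ is convex and $\nabla g$ is Lipschitz continuous with a known constant $L>0$. The function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $f$ attains its minimum $f^\star$. Arithmetic and proximal mappings are exact, and logarithms are natural. For $H\succ0$ we write

$$\operatorname{prox}_h^H(x):=\arg\min_y\ h(y)+\tfrac12(y-x)^TH(y-x),\qquad \operatorname{prox}_h:=\operatorname{prox}_h^I .$$

### 2.1 The proximal gradient method

Define the proximal gradient map and its residual by

$$T(x):=\operatorname{prox}_{h/L}\big(x-\nabla g(x)/L\big),\qquad G(x):=x-T(x).$$

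The zeros of $G$ are the minimizers of $f$. We use three standard facts. First,

$$\|\nabla g(x)-\nabla g(y)\|^2\le L\,(\nabla g(x)-\nabla g(y))^T(x-y), \tag{3}$$

so $I-\nabla g/L$ is nonexpansive, as are $\operatorname{prox}_{h/L}$ and $T$ [1]. Second, for all $x$ and $y$ [2, Lemma 2.3],

$$f(T(x))\le f(y)+L\,G(x)^T(x-y)-\tfrac L2\|G(x)\|^2. \tag{4}$$

Taking $y$ to be a minimizer $x^\star$ gives

$$G(x)^T(x-x^\star)\ge\tfrac12\|G(x)\|^2,\qquad f(T(x))-f^\star\le L\|G(x)\|\,\|x-x^\star\|. \tag{5}$$

Third, for every $x$ the sequence $x,T(x),T^2(x),\dots$ converges to a minimizer [1, Chapter 10].

### 2.2 The proximal Newton iteration

The *ordinary step* of [8] moves from $x_k$ to $x_k+t_k\Delta x_k$, where

$$\Delta x_k:=\operatorname{prox}_h^{H_k}\big(x_k-H_k^{-1}\nabla g(x_k)\big)-x_k. \tag{6}$$

Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. The step length $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ that satisfies the sufficient descent condition

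$$f(x_k+t\Delta x_k)\le f(x_k)+\alpha t\Delta_k,\qquad \Delta_k:=\nabla g(x_k)^T\Delta x_k+h(x_k+\Delta x_k)-h(x_k). \tag{7}$$

If $H_k\succeq mI$ with $m>0$, then Lemmas 2.2 and 2.3 of [8] give

$$\Delta_k\le-\Delta x_k^TH_k\Delta x_k,\qquad t_k\ge\bar t:=\min\{1,\,2\beta(1-\alpha)m/L\}. \tag{8}$$

Suppose $H_k$ satisfied the secant equation $H_k(x^\star-x_k)=\nabla g(x^\star)-\nabla g(x_k)$ for a minimizer $x^\star$. Then the unit step would land on $x^\star$, however degenerate the problem. We imitate this choice using a point $u$ with small residual, which we call an *anchor*.

**Definition 2.1** (Secant step). *Let $x\in\operatorname{dom}f$ and let $u$ satisfy $\delta:=\|G(u)\|>0$. Put*

$$s:=T(u)-x,\qquad y:=\nabla g(u)-\nabla g(x)-LG(u),\qquad \hat y:=\begin{cases}y,& y^Ts>0,\\ L\delta^{1/3}s,&\text{otherwise.}\end{cases}$$

*The secant point is $z:=x$ if $s=0$. Otherwise it is*

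$$z:=\operatorname{prox}_h^{\hat H}\big(x-\hat H^{-1}\nabla g(x)\big),\qquad \hat H:=2L\Big(I-\frac{ss^T}{s^Ts}\Big)+\frac{\hat y\hat y^T}{\hat y^Ts}.$$

The matrix $\hat H$ is the BFGS update of $2LI$ with the pair $(s,\hat y)$. It is positive definite and $\hat Hs=\hat y$.

**Lemma 2.2** (Secant step properties). *If $\delta\le1$, then*

$$f(z)\le f(T(u))+8L\delta^{1/3}(1+\|s\|)^2,\qquad \|z-T(u)\|\le\tfrac54\|s\|+2 .$$

All proofs are in the appendix.

### 2.3 Choosing the anchor

Call a pair $(d,\lambda)$ *admissible* if $d\ge4$ is an integer and $\lambda\ge d^{2^n}$. For such a pair set

$$\epsilon:=e^{-\lambda},\qquad d_i:=d^{2^{i-1}},\qquad r_i:=\epsilon^{3/d_i}\in(\epsilon,1),\qquad i=1,\dots,n. \tag{9}$$

Algorithm 1 maintains a polytope $P$, orthonormal vectors $v_1,\dots,v_j$, and numbers $\gamma_1,\dots,\gamma_j$ such that

$$|v_i^Tx-\gamma_i|\le r_i/2\qquad\text{for all }x\in P,\ i\le j. \tag{10}$$

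We write $\pi_j$ for the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$. The centroid of a polytope is taken within its affine hull. A *box* is a set

$$B(\xi):=\Big\{\xi+\sum_{i\le j}\tau_iv_i:\ |\tau_i-\gamma_i|\le r_i\Big\},\qquad \xi\perp v_1,\dots,v_j .$$

The *interpolant* on a box is the $\mathbb R^n$-valued polynomial, of degree less than $d_i$ in $\tau_i$, that agrees with $\nabla g$ on the tensor grid with $d_i$ equally spaced values of $\tau_i$, endpoints included. It costs $d_1\cdots d_j$ gradient evaluations. For $j=0$ the box is a point and the cost is one evaluation.

---

**Algorithm 1** Localize$(c,d,\lambda)$

---

1. Set $P\leftarrow c+[-1,1]^n$ and $j\leftarrow0$.
2. If $P=\emptyset$, **return** $c$.
3. If $j<n$ and there is a unit vector $v\perp v_1,\dots,v_j$ for which the interval $\{v^Tx:x\in P\}$ has length at most $r_{j+1}$, then set $v_{j+1}\leftarrow v$, let $\gamma_{j+1}$ be the midpoint of that interval, set $j\leftarrow j+1$, and repeat step 3.
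4. Let $\xi$ be the centroid of $\pi_jP$. Set $B\leftarrow B(\xi)$ and $Q\leftarrow B$. Build the interpolant $\varphi$ on $B$.
5. **While** $P\cap B\ne\emptyset$:
   - Let $x$ be the centroid of $Q$, and set $\tilde G\leftarrow x-\operatorname{prox}_{h/L}(x-\varphi(x)/L)$.
   - If $\|\tilde G\|\le\epsilon$, **return** $x$. Otherwise set $a\leftarrow\tilde G/\|\tilde G\|$.
   - Set $Q\leftarrow\{y\in Q:a^T(y-x)\le0\}$ and $P\leftarrow\{y\in P:a^T(y-x)\le-\epsilon/4\}$.
6. Go to step 2.

---

Only step 4 evaluates $\nabla g$. For fixed $n$, finding the $(j+1)$-st thin direction takes $O(1+\lambda/d_{j+1})$ boxes. The degrees in (9) are chosen so that each of these boxes costs $d_{j+1}/d$ gradients. The total is therefore $O(\lambda/d)$, and smoothness permits large $d$.

The best $d$ is unknown, so we try several. For $K=1,2,4,\dots$, *stage $K$* consists of the iterations $K\le k<2K$. Its center $c_K$ is defined by $c_1:=x_1$ and $c_{2K}:=T(c_K)$. With $\theta:=K/(52n^2)$, the stage calls Localize$(c_K,d,\lambda)$ for each admissible pair among

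$$d=4^i,\quad\lambda=\frac{d\,\theta}{i(i+1)}\qquad(i=1,2,\dots), \tag{11}$$

$$d=\big\lfloor\theta^{1/(2^n-1)}\big\rfloor,\quad\lambda=d\,\theta. \tag{12}$$

Only finitely many of these pairs are admissible. The stage evaluates $G$ at $c_K$ and at each returned point. The anchor $u_K$ is whichever of these points has the smallest $\|G\|$. By Lemma 3.3 below, all this takes at most $K$ gradient evaluations, so it can be spread over the stage at one evaluation per iteration.

---

**Algorithm 2** A proximal Newton-type method with secant steps

---

**Require:** $x_1\in\operatorname{dom}f$. **For** $k=1,2,\dots$, with $K$ the current stage:

1. Choose $H_k\succ0$ and compute $z_k\leftarrow x_k+t_k\Delta x_k$ by (6) and (7).
2. Continue the computation of $u_K$, using at most one gradient evaluation.
3. If $k<2K-1$, set $x_{k+1}\leftarrow z_k$.
4. If $k=2K-1$, compute the secant point $z$ from $x_k$ and $u_K$. Set $x_{k+1}\leftarrow z$ if $f(z)<f(z_k)$, and $x_{k+1}\leftarrow z_k$ otherwise.

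---

Every step is a proximal Newton-type step with a positive definite matrix. Apart from forming $H_k$, an iteration uses at most two gradients of $g$. If $H_k\succeq mI$, it also uses a bounded number of function values. If $\Delta x_k=0$ or $G(u_K)=0$, the method has found a minimizer and stops. From now on we consider runs that do not stop.

## 3 Convergence analysis

In this section $\{x_k\}$ is generated by Algorithm 2, and $x^\star$ denotes the minimizer $\lim_Kc_K$.

### 3.1 Global convergence

The sublevel sets of $f$ may be unbounded, so we first limit how far the iterates can drift.

**Lemma 3.1** (Drift). *If $H_k\succeq mI$ for all $k$ and some $m>0$, then $\|x_k-x^\star\|^2=O(k)$.*

With this bound, the ordinary steps give convergence in value without further smoothness.

**Theorem 3.2** (Global convergence). *If $mI\preceq H_k\preceq MI$ for all $k$ and some $M\ge m>0$, then $f(x_k)\to f^\star$.*

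We neither use nor assert convergence of the iterates in this generality. Salzo [17] points out a gap in the proof of that assertion in [9].

### 3.2 Convergence rate

Let $\Omega$ be the closed ball of radius $4\sqrt n$ about $x^\star$. For $g\in C^{l+1}$, let $D_l$ be the smallest number, at least $1$, that bounds the norms of the directional derivatives $\partial_v^{\,l'}\nabla g$ on $\Omega$ for all unit vectors $v$ and $1\le l'\le l$.

The main theorem rests on two lemmas: (i) Algorithm 1 always uses few gradients, and (ii) it succeeds once $\lambda$ is large relative to the derivatives of $g$.

**Lemma 3.3** (Cost). *For admissible $(d,\lambda)$, Algorithm 1 terminates after at most $12n^2\lambda/d$ gradient evaluations, with at most $1+3n(\lambda+\log(4\sqrt n))$ proximal mappings per box. All its boxes lie within distance $3\sqrt n$ of $c$. Computing $u_K$ takes at most $K$ gradient evaluations.*

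**Lemma 3.4** (Accuracy). *Let $(d,\lambda)$ be admissible and $\|c-x^\star\|\le1$. Suppose $g\in C^{d_n+1}$ and*

$$32\,n^{3/2}\,2^{d_n}D_{d_n}\,e^{-\lambda}\le L. \tag{13}$$

*Then Algorithm 1 returns a point $x$ with $\|G(x)\|\le2e^{-\lambda}$.*

Neither lemma involves a lower bound on the curvature or growth of $f$.

**Theorem 3.5** (Superlinear convergence without growth conditions). *Under the assumptions of Section 2, suppose $H_k\succeq mI$ for all $k$ and some $m>0$.*

*(a) If $g\in C^\infty$, then*

$$\lim_{k\to\infty}\big(f(x_k)-f^\star\big)^{1/k}=0\qquad\text{and}\qquad\lim_{k\to\infty}\|G(x_k)\|^{1/k}=0 .$$

*(b) If $g\in C^p$ for an integer $p>2^{2^n}$, then*

$$\limsup_{k\to\infty}\big(f(x_k)-f^\star\big)^{1/k}\le\exp\Big(-\frac{p^{\,2^{1-n}}}{5000\,n^2\log^2p}\Big).$$

*(c) If $g\in C^\infty$ and $\log D_l=o(l^2)$, then for all large $k$,*

$$f(x_k)-f^\star\le\exp\big(-\kappa_n\,k^{1+1/(2^n-1)}\big),$$

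*where $\kappa_n>0$ depends only on $n$.*

The method does not need to know which case applies. Part (c) covers real analytic losses and every Gevrey class, where $D_l\le A^{l+1}(l!)^\sigma$ for constants $A$ and $\sigma$. These classes contain flat functions such as the example in Section 1.

Suppose $g\in C^\infty$ and (2) holds on some sublevel set $\{f\le f^\star+\eta\}$, $\eta>0$, with any finite $q$. Then part (a) also gives $\operatorname{dist}(x_k,X^\star)^{1/k}\to0$.

At nondegenerate solutions, the secant steps do not disturb the rates in Theorems 3.5 and 3.8 of [8].

**Theorem 3.6** (Nondegenerate solutions). *Suppose $mI\preceq H_k\preceq MI$ for some $M\ge m>0$, $g$ is twice continuously differentiable near $x^\star$, and $\nabla^2g(x^\star)\succ0$.*

*(a) If the Dennis-Moré criterion $\|(H_k-\nabla^2g(x^\star))\Delta x_k\|=o(\|\Delta x_k\|)$ holds, then $x_k\to x^\star$ Q-superlinearly.*

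*(b) If $\nabla^2g$ is Lipschitz continuous near $x^\star$ and $H_k=\nabla^2g(x_k)$ for large $k$, then $x_k\to x^\star$ Q-quadratically.*

## 4 Lower bounds

The examples in this section have $n=1$ and $h=0$.

### 4.1 The sufficient descent condition

Algorithm 2 accepts a secant point by comparing function values. If every step must instead satisfy (7), no choice of Hessian approximations yields Theorem 3.5(a).

**Proposition 4.1.** *Let $q>1/\alpha$ be an even integer. Let $g$ be a $C^\infty$ convex function with bounded second derivative that equals $x^q$ on $[-1,1]$, and let $0<|x_1|\le1$. For any $H_k>0$, the sequence of ordinary steps satisfies*

$$|x_{k+1}|\ge\Big(1-\frac1{\alpha q}\Big)|x_k|.$$

*Hence its values converge at best linearly.*

### 4.2 Finite smoothness and the iterates

A *local method* is a deterministic rule that produces query points $y_1,y_2,\dots$, where $y_k$ depends only on the germs of $g$ at $y_1,\dots,y_{k-1}$. Such a method may use derivatives of every order that exist at its queries.

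The next result is a smooth version of the resisting-oracle argument of Nemirovski and Yudin [15]. Its conclusion about distances parallels the theorem of Sikorski and Trojan [18] on bisection for $C^\infty$ equations.

**Proposition 4.2.** *Let $2\le\omega_1\le\omega_2\le\cdots$. For every local method there is a convex $g:\mathbb R\to\mathbb R$ with a unique minimizer $x^\star$ such that, for all $k$,*

$$|y_k-x^\star|\ge8^{-k},\qquad g(y_k)-g(x^\star)\ge8^{-k(1+\omega_k)} .$$

*Moreover, $g''$ is bounded by an absolute constant, and $g\in C^p$ for every integer $p$ with $2\le p\le\sup_k\omega_k$.*

Consider a local method that makes boundedly many queries per iteration, counting each iterate as a query.

- With $\omega_k=p$, its values converge at best linearly on some $C^p$ loss. So $C^\infty$ in Theorem 3.5(a) cannot be replaced by any finite order of smoothness. For $n=1$, the exponent in Theorem 3.5(b) is optimal up to a factor $O(\log^2p)$.
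- With $\omega_k\to\infty$, its iterates converge at best linearly on some $C^\infty$ loss with a unique minimizer.
- Since $\omega_k$ may grow arbitrarily slowly, no rate at which $(f(x_k)-f^\star)^{1/k}$ tends to zero is valid for all $C^\infty$ losses.

## 5 Conclusion

For solvable convex composite problems whose loss is infinitely differentiable and has a Lipschitz gradient, a proximal Newton-type method can converge superlinearly in value with no strong convexity, error bound, or Dennis-Moré assumption. One additional gradient per iteration suffices, and no finite order of smoothness gives the same guarantee. We have not determined the best dependence on $p$ in Theorem 3.5(b) for $n\ge2$, nor whether the superlinear rate can be reached with inexpensive iterations.

## References

[1] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

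[3] J. E. Dennis, Jr. and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

[4] N. Doikov and Y. Nesterov, *Local convergence of tensor methods*, Math. Program., 193 (2022), pp. 315–336.

[5] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[6] Z. Huang, L. Khachiyan, and K. Sikorski, *Approximating fixed points of weakly contracting mappings*, J. Complexity, 15 (1999), pp. 200–213.

[7] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[8] J. D. Lee, Y. Sun, and M. A. Saunders, *Proximal Newton-type methods for convex optimization*, NIPS, 2012.

[9] J. D. Lee, Y. Sun, and M. A. Saunders, *Proximal Newton-type methods for minimizing composite functions*, SIAM J. Optim., 24 (2014), pp. 1420–1443.

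[10] A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6 (1965), pp. 286–290.

[11] A. Leykin, J. Verschelde, and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

[12] D.-H. Li, M. Fukushima, L. Qi, and N. Yamashita, *Regularized Newton methods for convex minimization problems with singular solutions*, Comput. Optim. Appl., 28 (2004), pp. 131–147.

[13] I. Lobel, R. Paes Leme, and A. Vladu, *Multidimensional binary search for contextual decision-making*, Oper. Res., 66 (2018), pp. 1346–1361.

[14] B. S. Mordukhovich, X. Yuan, S. Zeng, and J. Zhang, *A globally convergent proximal Newton-type method in nonsmooth convex optimization*, Math. Program., 198 (2023), pp. 899–936.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

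[16] D. J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, 12 (1965), pp. 395–398.

[17] S. Salzo, *The variable metric forward-backward splitting algorithm under mild differentiability assumptions*, SIAM J. Optim., 27 (2017), pp. 2153–2181.

[18] K. Sikorski and G. M. Trojan, *Asymptotic near optimality of the bisection method*, Numer. Math., 57 (1990), pp. 421–433.

[19] S. Wang, J. Fadili, and P. Ochs, *Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems*, arXiv:2410.11676, 2024.

[20] M.-C. Yue, Z. Zhou, and A. M.-C. So, *A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo-Tseng error bound property*, Math. Program., 174 (2019), pp. 327–358.

## A Proofs

### A.1 Proof of Lemma 2.2

Write $b=T(u)$ and $S=\|s\|$. The case $s=0$ is immediate. The optimality condition defining $b$ gives

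$$-\nabla g(x)-y=LG(u)-\nabla g(u)\in\partial h(b). \tag{14}$$

The point $z$ is characterized by

$$-\nabla g(x)-\hat H(z-x)\in\partial h(z). \tag{15}$$

If $y^Ts>0$, then $\hat H(b-x)=y$. So $z=b$ and both claims hold.

Now suppose $y^Ts\le0$. With $\mu=L\delta^{1/3}\le L$ and $v=s/S$, we have $\hat H=\mu vv^T+2L(I-vv^T)$. The vector

$$w:=(Lu-\nabla g(u))-(Lb-\nabla g(b))$$

satisfies $\|w\|\le L\delta$ by nonexpansiveness, and $y=\nabla g(b)-\nabla g(x)-w$. Therefore

$$(\nabla g(b)-\nabla g(x))^Ts\le w^Ts\le L\delta S. \tag{16}$$

By (3), $\eta:=\|y\|\le L\sqrt{\delta S}+L\delta$, so

$$\eta/\mu\le\delta^{1/6}(1+\sqrt S). \tag{17}$$

Monotonicity of $\partial h$, applied to (14) and (15), yields

$$(z-b)^T\hat H(z-x)\le y^T(z-b). \tag{18}$$

Since $\hat H(z-x)=\hat H(z-b)+\mu s$ and $\hat H\succeq\mu I$, it follows that

$$\|z-b\|\le S+\eta/\mu\le S+1+\sqrt S\le\tfrac54S+2 .$$

For the value bound, write $z-x=\tau v+z_\perp$ with $z_\perp\perp v$, and let $\rho=\operatorname{dist}(\tau,[0,S])$. From (18),

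$$\mu\tau(\tau-S)\le\eta|\tau-S|+\eta\|z_\perp\|-2L\|z_\perp\|^2\le\eta|\tau-S|+\frac{\eta^2}{8L}.$$

We claim $\rho\le2\eta/\mu$. Otherwise $\tau\notin[0,S]$, so $\tau(\tau-S)\ge\rho|\tau-S|$ and $|\tau-S|\ge\rho$. This gives $\eta^2/(8L)\ge(\mu\rho-\eta)\rho>2\eta^2/\mu$, which is impossible since $\mu\le L$.

Let $E(x'):=g(x')-g(x)-\nabla g(x)^T(x'-x)$. This function is convex and nonnegative, and its gradient is $L$-Lipschitz. Hence $\|\nabla E\|^2\le2LE$, and for all $x'$,

$$E(z)\le E(x')+\sqrt{2LE(x')}\,\|z-x'\|+\tfrac L2\|z-x'\|^2\le2E(x')+L\|z-x'\|^2 .$$

Take $x'$ to be the point of the segment $[x,b]$ nearest to $z$. Convexity and (16) give $E(x')\le E(b)\le L\delta S$, so

$$E(z)\le2L\delta S+L\rho^2+L\|z_\perp\|^2 .$$

The point $z$ minimizes $f-E+\frac12(\cdot-x)^T\hat H(\cdot-x)$. Comparing its value with the value at $b$ gives

$$f(z)-E(z)+L\|z_\perp\|^2\le f(b)+\tfrac12\mu S^2 .$$

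Add the last two inequalities, and use $\rho^2\le8\delta^{1/3}(1+S)$ from (17):

$$f(z)-f(b)\le L\delta^{1/3}\big(\tfrac12S^2+2S+8(1+S)\big)\le8L\delta^{1/3}(1+S)^2 .\qquad\square$$

### A.2 Proof of Lemma 3.3

We use Grünbaum's theorem [5]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Note that $1-1/e<e^{-1/3}$.

Property (10) holds when $v_i$ is recorded and persists because $P$ only shrinks. Let $V=\operatorname{span}\{v_1,\dots,v_j\}$. In step 4, the set $P\cap(\xi+V)$ is nonempty, and by (10) it is contained in $B$. Every point of $B$ is thus within $\frac32\sqrt n$ of a point of $P$, and hence within $3\sqrt n$ of $c$.

*Step 5 terminates.* If $j=0$, one cut removes the single point of $B$ from $P$. Let $j\ge1$, and suppose some $y\in P\cap B$ survives $J$ cuts. Each of these cuts has $a^T(y-x)\le-\epsilon/4$ with $y-x\in V$. So $a$ is not orthogonal to $V$, and Grünbaum's theorem applies to $Q$ inside $\xi+V$.

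The ball of radius $\epsilon/4$ about $y$ in $\xi+V$ lies in $B$, by (10) and $r_i>\epsilon$. It also satisfies every cut made on $Q$. This ball contains a cube of side $\epsilon/(2\sqrt n)$, so

$$\big(\epsilon/(2\sqrt n)\big)^j\le\operatorname{vol}_j(Q)\le e^{-J/3}2^j .$$

Thus $J\le3n(\lambda+\log(4\sqrt n))$, which gives the bound on proximal mappings.

*Number of boxes.* Fix $j<n$ and put $\nu=n-j$. If step 5 ends without returning, then $\xi\notin\pi_jP$. The new set $\pi_jP$ is convex, so it lies in a half-space bounded by a hyperplane through $\xi$. Its $\nu$-dimensional volume has therefore been multiplied by at most $e^{-1/3}$. Initially this volume is at most $(2\sqrt n)^\nu$.

Whenever step 4 is reached, $\pi_jP$ has width greater than $r_{j+1}$ in every direction of $V^\perp$. We can then choose $\nu+1$ of its points successively, each after the first at distance greater than $r_{j+1}/2$ from the affine hull of its predecessors. The simplex they span shows that

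$$\operatorname{vol}_\nu(\pi_jP)\ge(r_{j+1}/2)^\nu/\nu!\ge\big(r_{j+1}/(2n)\big)^\nu .$$

Using $\log(4n^{3/2})\le\frac32n$, the number of boxes built with this value of $j$ is at most

$$1+3n\log\big(4n^{3/2}/r_{j+1}\big)\le\tfrac{11}2n^2+9n\lambda/d_{j+1}.$$

For $j=n$ we have $P\subseteq B$, so at most one box is built.

*Gradient count.* A box of dimension $j$ costs $N_j=d_1\cdots d_j=d^{2^j-1}$ gradients. We have $N_j=d_{j+1}/d$ for $j<n$, $\sum_{j<n}N_j\le N_n/3$, and $N_n\le\lambda/d$ by admissibility. The total is at most

$$9n^2\lambda/d+\big(\tfrac{11}6n^2+1\big)N_n\le12n^2\lambda/d .$$

Including the evaluation of $G$ at the returned point, a call costs at most $13n^2\lambda/d$. The calls (11) and (12) together cost at most

$$13n^2\theta\Big(1+\sum_{i\ge1}\frac1{i(i+1)}\Big)=\frac K2 .$$

One further gradient gives both $G(c_K)$ and $c_{2K}$. This proves the bound for $K\ge2$. For $K=1$ no pair is admissible, so only that one gradient is used. $\square$

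### A.3 Proof of Lemma 3.4

By Lemma 3.3, every box lies in $\Omega$. Fix a box, and let $\mathcal I_i$ denote interpolation in the variable $\tau_i$. Apply the Lagrange remainder formula to $w^T\nabla g$ for each unit vector $w$. Since $2^{d_i}\le d_i!$, we obtain

$$\sup_B\|\nabla g-\mathcal I_i\nabla g\|\le D_{d_n}\frac{(2r_i)^{d_i}}{d_i!}\le D_{d_n}\epsilon^3 .$$

The operator $\mathcal I_i$ has norm at most $2^{d_i}$ in the supremum norm. Indeed, for the nodes $0,\dots,N$ and $t\in[k,k+1]\subseteq[0,N]$, the numerator of each Lagrange basis polynomial is at most $(k+1)!\,(N-k)!\le N!$ in absolute value. So the $l$-th basis polynomial is bounded by $\binom Nl$, and these bounds sum to $2^N$.

Now $\varphi=\mathcal I_1\cdots\mathcal I_j\nabla g$, and

$$\nabla g-\varphi=\sum_{i\le j}\mathcal I_1\cdots\mathcal I_{i-1}(\nabla g-\mathcal I_i\nabla g).$$

As $d_1+\dots+d_{n-1}\le d_n$, we get $\sup_B\|\nabla g-\varphi\|\le n2^{d_n}D_{d_n}\epsilon^3$. By nonexpansiveness of the proximal mapping and (13), every point $x$ examined in step 5 satisfies

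$$\|\tilde G-G(x)\|\le\frac{\epsilon^2}{32\sqrt n}. \tag{19}$$

Suppose a cut is made at $x$, so that $\|\tilde G\|>\epsilon$. Then $\|G(x)\|\ge\frac{31}{32}\|\tilde G\|$. By (5), (19) and $\|x-x^\star\|\le4\sqrt n$,

$$\tilde G^T(x-x^\star)\ge\tfrac12\|G(x)\|^2-\tfrac18\epsilon^2\ge\tfrac14\|\tilde G\|^2 .$$

Hence $a^T(x^\star-x)\le-\epsilon/4$, and the cut keeps $x^\star$ in $P$.

Since $x^\star\in P$ initially, $P$ never becomes empty. The algorithm terminates by Lemma 3.3, so it returns from step 5. By (19), the returned point has $\|G(x)\|\le2\epsilon$. $\square$

### A.4 Proofs of Lemma 3.1 and Theorem 3.2

Since $c_K\to x^\star$ and $G$ is continuous, $G(c_K)\to0$. By Lemma 3.3 and the nonexpansiveness of $T$, all large stages satisfy

$$\|c_K-x^\star\|\le1,\qquad \|T(u_K)-x^\star\|\le\|u_K-x^\star\|\le4\sqrt n,\qquad \delta_K:=\|G(u_K)\|\le1. \tag{20}$$

*Lemma 3.1.* Whenever $x_{k+1}=z_k$, (7) and (8) give

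$$\alpha m\|x_{k+1}-x_k\|^2\le f(x_k)-f(x_{k+1}).$$

The values $f(x_k)$ are nonincreasing. By the Cauchy-Schwarz inequality, the ordinary steps taken in stage $K$ have total length at most $A\sqrt K$, where $A^2=(f(x_1)-f^\star)/(\alpha m)$.

If the secant point is accepted in a large stage, Lemma 2.2 and (20) give

$$\|x_{k+1}-x^\star\|\le\tfrac54\|x_k-x^\star\|+9\sqrt n+2 .$$

Whether or not it is accepted, we therefore have

$$\|x_{2K}-x^\star\|\le\tfrac54\big(\|x_K-x^\star\|+A\sqrt K\big)+9\sqrt n+2 .$$

Since $\frac54<\sqrt2$, induction gives $\|x_K-x^\star\|=O(\sqrt K)$. The other iterates of stage $K$ are within $A\sqrt K$ of $x_K$. $\square$

*Theorem 3.2.* By (7), (8) and $f(x_{k+1})\le f(z_k)$, we have $\sum_k|\Delta_k|<\infty$. Suppose $f(x_k)-f^\star\ge\eta>0$ for all $k$, and choose $C>0$ with $\|x_k-x^\star\|^2\le Ck$.

Compare $\Delta x_k$ with the direction $\tau(x^\star-x_k)$, $\tau\in[0,1]$, in the subproblem that defines (6). Convexity gives

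$$\Delta_k\le\Delta_k+\tfrac12\Delta x_k^TH_k\Delta x_k\le-\tau\eta+\tfrac12MCk\tau^2 .$$

For large $k$ we may take $\tau=\eta/(MCk)$. Then $|\Delta_k|\ge\eta^2/(2MCk)$, which contradicts summability. $\square$

### A.5 Proof of Theorem 3.5

Let $K$ be large and $2K\le k<4K$. The secant step of stage $K$ has $(1+\|s\|)^2=O(K)$, by Lemma 3.1 and (20). Lemma 2.2, (5) and (20) then give

$$f(x_k)-f^\star\le f(x_{2K})-f^\star\le4\sqrt nL\delta_K+8L\delta_K^{1/3}(1+\|s\|)^2=O\big(K\delta_K^{1/3}\big).$$

If stage $K$ makes a call with a pair $(d,\lambda)$ that satisfies the hypotheses of Lemma 3.4, then $\delta_K\le2e^{-\lambda}$. In that case

$$f(x_k)-f^\star\le Ck\,e^{-\lambda/3}, \tag{21}$$

with $C$ independent of $k$, $d$ and $\lambda$. Note also that $\theta>k/(208n^2)$.

Fix $i\ge1$, put $d=4^i$, and suppose $g\in C^{d_n+1}$. In (11), $d$ is then fixed while $\lambda\to\infty$ with $K$. So in every large stage this pair is admissible and satisfies (13). By (21),

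$$\limsup_{k\to\infty}\big(f(x_k)-f^\star\big)^{1/k}\le\exp\Big(-\frac{4^i}{624\,n^2\,i(i+1)}\Big). \tag{22}$$

(a) If $g\in C^\infty$, then (22) holds for every $i$, and its right side tends to zero as $i\to\infty$. Taking $x=y=x_k$ in (4) gives $\frac L2\|G(x_k)\|^2\le f(x_k)-f^\star$, which proves the second limit.

(b) Let $i$ be the largest integer with $(4^i)^{2^{n-1}}\le p-1$. The assumption on $p$ gives $i\ge1$, and maximality gives $4^i\ge\frac14p^{2^{1-n}}$. Also $i\le\log p$, so $i(i+1)\le2\log^2p$. Substitute these bounds in (22) and use $624\cdot8<5000$.

(c) Use the pair (12). Here $d\to\infty$ with $K$ and $d_n^2=d^{2^n}\le\lambda$, so the pair is admissible in all large stages. Moreover,

$$\log\big(2^{d_n}D_{d_n}\big)=o(d_n^2)=o(\lambda),$$

so (13) holds in all large stages. Finally,

$$\lambda\ge\tfrac12\theta^{1+1/(2^n-1)}\ge\tfrac12\big(k/(208n^2)\big)^{1+1/(2^n-1)} .$$

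The claim follows from (21), after reducing the constant in the exponent to absorb the factor $Ck$. $\square$

### A.6 Proof of Theorem 3.6

We follow the classical argument [3, 8], passing through function values to cover the secant steps.

For some $\sigma>0$, $f$ is $\sigma$-strongly convex on a ball about $x^\star$. Convexity and Theorem 3.2 then give $x_k\to x^\star$. Summability of $|\Delta_k|$ and (8) give $\Delta x_k\to0$. The Dennis-Moré criterion holds in case (b) as well, by continuity of $\nabla^2g$. Taylor's theorem and (8) now yield

$$f(x_k+\Delta x_k)-f(x_k)=\Delta_k+\tfrac12\Delta x_k^TH_k\Delta x_k+o(\|\Delta x_k\|^2)\le\big(\tfrac12-o(1)\big)\Delta_k .$$

As $\alpha<\frac12$, we have $t_k=1$ for large $k$. For such $k$,

$$w_k:=\nabla g(z_k)-\nabla g(x_k)-H_k\Delta x_k\in\partial f(z_k).$$

Here $\|w_k\|=o(\|\Delta x_k\|)$ in case (a), and $\|w_k\|=O(\|\Delta x_k\|^2)$ in case (b). For both $x'=z_k$ and $x'=x_{k+1}$, strong convexity gives

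$$\tfrac\sigma2\|x'-x^\star\|^2\le f(x')-f^\star\le f(z_k)-f^\star\le\frac{\|w_k\|^2}{2\sigma}.$$

With $x'=z_k$, this shows $\|\Delta x_k\|\le2\|x_k-x^\star\|$ for large $k$. With $x'=x_{k+1}$, it shows $\|x_{k+1}-x^\star\|\le\|w_k\|/\sigma$. Both rates follow. $\square$

### A.7 Proof of Proposition 4.1

The values decrease and $g>1$ outside $[-1,1]$, so the iterates stay in $[-1,1]$. Condition (7) gives

$$0\le g(x_{k+1})\le|x_k|^q-\alpha q|x_k|^{q-1}|x_{k+1}-x_k| .$$

Hence $|x_{k+1}-x_k|\le|x_k|/(\alpha q)$, and the claim follows. $\square$

### A.8 Proof of Proposition 4.2

Put $\ell_k=8^{-k}$, $a_0=1$, and $a_k=8^{-k\omega_k}$ for $k\ge1$, so that $a_k\le a_{k-1}/64$. Fix an even $C^\infty$ probability density $\psi$ supported in $[-1,1]$. We construct intervals $I_k=[b_k-\ell_k,b_k+\ell_k]$, starting from $b_0=0$.

When the method queries $y_k$, choose $b_k=b_{k-1}\pm2\ell_k$ with $|y_k-b_k|\ge2\ell_k$. Then $I_k\subset I_{k-1}$ and $\operatorname{dist}(y_k,I_k)\ge\ell_k$. Define

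$$\zeta_k=b_{k-1}-\frac{a_k(b_k-b_{k-1})}{a_{k-1}-a_k},\qquad \psi_k(t)=\frac{a_{k-1}-a_k}{2\ell_k}\sum_{\pm}\psi\Big(\frac{t-\zeta_k\pm6\ell_k}{\ell_k}\Big).$$

Since $|\zeta_k-b_{k-1}|\le\ell_k$, the two bumps of $\psi_k$ lie in $I_{k-1}$, on opposite sides of $I_k$. They have equal mass, and

$$\int\psi_k(t)\,dt=a_{k-1}-a_k,\qquad\int t\,\psi_k(t)\,dt=a_{k-1}b_{k-1}-a_kb_k. \tag{23}$$

Answer the query with the germ at $y_k$ of

$$g_k(x)=a_k|x-b_k|+\sum_{j\le k}\int|x-t|\,\psi_j(t)\,dt .$$

Once all queries are answered, define the convex function

$$g(x)=\sum_{j\ge1}\int|x-t|\,\psi_j(t)\,dt .$$

*Consistency.* By (23), the density $\sum_{j>k}\psi_j$ has mass $a_k$ and barycenter $b_k$, and it is supported in $I_k$. Hence $g=g_k$ outside $I_k$, and every answer agrees with $g$.

*Smoothness.* We have $g''=2\sum_j\psi_j$ and $\sup|\psi_j^{(l)}|\le C_l\,a_{j-1}8^{j(l+1)}$, where $C_l$ depends only on $\psi$ and $l$. These bounds are summable in $j$ whenever $l+2\le\sup_k\omega_k$. This proves the stated smoothness. Since $\omega_k\ge2$, it also gives an absolute bound on $g''$.

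*Lower bounds.* To the right of $I_k$, each $\psi_j$ with $j\le k$ has at least half its mass on the left, so $g'=g_k'\ge a_k$. In the same way, $g'\le-a_k$ to the left of $I_k$. The unique minimizer $x^\star$ is therefore the common point of the intervals $I_k$. Since $\operatorname{dist}(y_k,I_k)\ge\ell_k$,

$$|y_k-x^\star|\ge\ell_k=8^{-k},\qquad g(y_k)-g(x^\star)\ge a_k\ell_k=8^{-k(1+\omega_k)} .\qquad\square$$
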